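\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Example}{Example}[section]
\def\R{\mathbb R}
\def\C{{\bf C}}
\def\dd{{\bf d}}
\def\HH{\mathcal H}
\def\OO{\mathcal O}
\def\dist{\operatorname{dist}}
\def\eps{\varepsilon}
\def\qed{\hfill$\square$}

\title{Asymptotic controllability and geometrical optics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a control system with continuous dynamics, a compact control set, a continuous non-negative Lagrangian, and a closed target $\C$ with compact boundary. Motta and Rampazzo showed that a {\it Minimum Restraint Function} $U$ yields asymptotic controllability and the bound $U/\bar p_0$ on the cost. Their prototype is a function of the Euclidean distance from $\C$, and corresponds to Petrov's condition. We prove that, up to a conformal change of the metric, distance functions are enough. Every Minimum Restraint Function can be approximated by one, with the same $\bar p_0$, which is the distance from $\C$ for a metric $N(x)|dx|$ with $N$ positive and $C^\infty$ outside $\C$. In particular, a locally Lipschitz system is globally asymptotically controllable to an equilibrium if and only if such a distance is a Control Lyapunov Function. In general $N$ must degenerate at the target.
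\end{abstract}

\section{Introduction}

Let $\C\subset\R^n$ be a closed {\it target} and let $\Omega$ be its complement. Consider the value function
\begin{equation}\label{P}
\mathcal V(x)\doteq\inf\int_0^{T_z}l(z(t),\alpha(t))\,dt,\qquad l\ge0,
\end{equation}
the infimum being taken over the pairs $(z,\alpha):[0,T_z[\to\Omega\times A$ such that
\begin{equation}\label{ode}
\dot z=f(z,\alpha),\qquad z(0)=x,\qquad \lim_{t\to T_z^-}\dd(z(t))=0 .
\end{equation}
Here $\dd$ is the Euclidean distance from $\C$. Set
$$
H(x,p_0,p)\doteq\min_{a\in A}\big\{p_0\,l(x,a)+\langle p,f(x,a)\rangle\big\}.
$$
In \cite{MR}, Motta and Rampazzo call {\it Minimum Restraint Function}, (MRF), a proper, positive definite, locally semiconcave function $U$ whose limiting gradients verify, for some $\bar p_0\ge0$,
\begin{equation}\label{MRF}
H(x,\bar p_0,p)<0\qquad\forall x\in\Omega,\quad\forall p\in D^*U(x).
\end{equation}
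They prove that a (MRF) makes the system globally asymptotically controllable, (GAC), and that $\mathcal V\le U/\bar p_0$ if $\bar p_0>0$.

The prototype proposed in \cite{MR} is $U=\Phi\circ\dd$, through which (\ref{MRF}) includes the weak Petrov condition. Few systems have a (MRF) of this form. Observe, however, that $\Phi\circ\dd$ is the optical distance from $\C$ in a medium with refractive index $\Phi'(\dd(x))$. It is then natural to allow an arbitrary smooth index $N:\Omega\to]0,+\infty[$, to set
\begin{equation}\label{dN}
\dd_N(x)\doteq\inf\Big\{\int_0^TN(z)|\dot z|\,dt:\ z\in{\rm Lip}_{loc}([0,T[,\Omega),\ z(0)=x,\ \lim_{t\to T^-}\dd(z(t))=0\Big\},
\end{equation}
and to ask which problems have a (MRF) of the form $\dd_N$. Our main result (Theorem \ref{main}) says that nothing is lost:

\medskip
{\it If a (MRF) $U$ exists, there is a smooth index $N$ on $\Omega$ such that $\dd_N$ is a (MRF), with the same $\bar p_0$, as close to $U$ as one wishes.}
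\medskip

Let us stress that the medium is isotropic and reversible, while the system may have a drift, few controls, and merely continuous coefficients. Moreover, all the limiting gradients of $\dd_N$ at a point have the same length, so they cannot in general be close to those of $U$ (see Subsection \ref{heur}).

For Lipschitz systems, (GAC) is equivalent to the existence of a continuous Control Lyapunov Function, (CLF), by Sontag \cite{S}. Rifford showed that the latter can be taken semiconcave \cite{R1}, and also constructed stratified ones \cite{R2}. Lai and Motta \cite{LM2} proved a converse theorem with cost, in the class of continuous functions. Smooth (CLF)s need not exist \cite{CLS}, although regularity can be gained by inserting Lie brackets in the Hamiltonian \cite{MR2}. Our result refines Rifford's theorem in another direction: the (CLF) can be generated by one smooth scalar function, and its singularities are those of a cut locus.

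Riemannian distances are used as (CLF)s, under sufficient conditions, in the theory of control contraction metrics \cite{MS}. For stable differential equations, Gr\"une, Sontag and Wirth \cite{GSW} reduce a smooth Lyapunov function to the norm by a change of variables. We are not aware of a converse to Petrov's condition for general control systems.

The proof borrows three known ideas. The first is the approximation of anisotropic metrics by isotropic ones which are small along a network of curves, see \cite{BBF}, \cite{D}. This gives uniform convergence of the distances, which does not imply (\ref{MRF}). The others are the covering of the state space by tubes around trajectories \cite{AB} and the inf-convolution of a (CLF) \cite{R1}. What has to be added is a control of {\it every} limiting gradient, in particular at the junctions of the network.

The rest of this section contains the precise statements and some definitions. Section \ref{S2} presents the idea of the construction and two examples. In Section \ref{S3} the theorem is deduced from two propositions, which are proved in Section \ref{S4}. Section \ref{S5} deals with analytic indices.

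\subsection{Precise statement of the main result}

We work under the hypotheses of \cite{MR}:
\begin{itemize}
\item[\it(i)] the control set $A\subset\R^m$ is compact;
\item[\it(ii)] $\C$ is closed, with nonempty compact boundary;
\item[\it(iii)] $f$ and $l$ are continuous on $\Omega\times A$, and $l\ge0$.
\end{itemize}
No bound on the data is required near $\C$ or at infinity. We set $\dd_N=0$ on $\partial\C$.

\begin{Theorem}\label{main}
Let $U$ be a (MRF) with constant $\bar p_0\ge0$, and let $\eps:\Omega\to]0,+\infty[$ be continuous. Then there exists a positive function $N\in C^\infty(\Omega)$ such that:
\begin{itemize}
\item[\bf(i)] $\dd_N$ is a (MRF) with constant $\bar p_0$;
\item[\bf(ii)] $|\dd_N(x)-U(x)|<\eps(x)$ for all $x\in\Omega$.
\end{itemize}
If $U$ is $L$-Lipschitz, one can also require $N<4L$.
\end{Theorem}

\begin{Corollary}\label{cor}
Let $\C=\{0\}$. Let $f$ be continuous on $\R^n\times A$ and locally Lipschitz in $x$, uniformly in $a$, with $f(0,a_0)=0$ for some $a_0\in A$. Then the system is (GAC) if and only if there is a positive $N\in C^\infty(\R^n\setminus\{0\})$ such that $\dd_N$ is continuous, proper, positive definite, and
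\begin{equation}\label{Petrov}
\min_{a\in A}\langle p,f(x,a)\rangle<0\qquad\forall x\ne0,\quad\forall p\in D^*\dd_N(x).
\end{equation}
\end{Corollary}

\begin{Remark}{\rm
The vectors $-p/N(x)$, $p\in D^*\dd_N(x)$, are the initial directions of the optically shortest paths from $x$ to $\C$. So (\ref{Petrov}) says that each of these paths makes an acute angle with some available velocity. When $l\equiv1$ and $\bar p_0>0$, Theorem \ref{main} gives $\min_a\langle p,f(x,a)\rangle<-\bar p_0$ for $p\in D^*\dd_N(x)$, namely the classical Petrov inequality for the new distance.}
\end{Remark}

\begin{Remark}{\rm
By {\bf(ii)}, the infimum of all the bounds $U/\bar p_0$ on $\mathcal V$ provided by \cite{MR} does not change if $U$ is restricted to solutions of eikonal equations $|\nabla U|=N$ with smooth $N$.}
\end{Remark}

\subsection{Basic definitions}

A continuous $U:\overline\Omega\to\R$ is {\it positive definite} if it vanishes on $\partial\C$ and is positive on $\Omega$, and {\it proper} if its sublevel sets are compact. It is {\it locally semiconcave} if, on each closed ball in $\Omega$, $U-K|\cdot|^2/2$ is concave for some $K$. The set $D^*U(x)$ of {\it limiting gradients} consists of the limits of $\nabla U(x_k)$ as $x_k\to x$. For a locally semiconcave $U$, it can be computed from any dense set of differentiability points, its graph over a compact subset of $\Omega$ is compact, and its convex hull is the superdifferential $D^+U(x)$ (see \cite{CS}). We refer to \cite{MR} for the definition of (GAC). The word {\it smooth} means $C^\infty$, and local finiteness is always meant in $\Omega$.

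\begin{Definition}
Let $N>0$ and $u$ be locally Lipschitz on $\Omega$, with $|\nabla u|\le N$ a.e. A {\rm ray} is a curve $z:[s_0,s_1]\to\Omega$, $s_0<s_1$, parameterized by arc length, such that
$$
u(z(s_1))-u(z(s_0))=\int_{s_0}^{s_1}N(z(s))\,ds .
$$
We call $(u,N)$ an {\rm eikonal pair} if every point of $\Omega$ is the final point of a ray.
\end{Definition}

We shall use the following classical facts.
\begin{itemize}
\item[(E1)] $(u,N)$ is an eikonal pair if and only if $u$ is a viscosity solution of $|\nabla u|=N$. This is the case if $u$ is locally semiconcave and $|\nabla u|=N$ a.e. Conversely, if $(u,N)$ is an eikonal pair and $N$ is smooth, then $u$ is locally semiconcave. See \cite{BCD}, \cite{CS}, \cite{MM}.
\item[(E2)] By concatenation, a ray of an eikonal pair can be continued backward until it leaves any given compact subset of $\Omega$. Hence, for a closed ball $B\subset\Omega$ and $x\in B$,
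\begin{equation}\label{rep}
u(x)=\min\Big\{u(y)+\int_\gamma N\,ds:\ y\in\partial B,\ \gamma\hbox{ a curve in $B$ from $y$ to $x$}\Big\}.
\end{equation}
\item[(E3)] Rays minimize $\int N\,ds$. By the Euler--Lagrange inclusion \cite{C}, $N(z)\dot z$ is then Lipschitz, with derivative bounded by the local Lipschitz constant of $N$. Consequently, let eikonal pairs $(u_k,N_k)$ converge locally uniformly to an eikonal pair $(u,N)$, the $N_k$ being locally equi-Lipschitz. Then rays of $(u_k,N_k)$ which lie in a fixed compact subset of $\Omega$, and have lengths bounded away from zero, subconverge in $C^1$ to a ray of $(u,N)$.
\item[(E4)] If $(u,N)$ is an eikonal pair and $u$ is locally semiconcave, then $u$ is differentiable, with gradient $N(z)\dot z$, at every non-final point of a ray. Moreover
$$
D^*u(x)=\{N(x)\dot z(s_1):\ z\hbox{ is a ray with final point }z(s_1)=x\}.
$$
\end{itemize}
To see (E4), note that at an interior point of a ray every $p\in D^+u$ verifies $\langle p,\dot z\rangle=N$ and $|p|\le N$. The rest follows from (E2) and (E3).

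\section{Heuristics of the proof and some examples}\label{S2}

\subsection{Valleys along trajectories}\label{heur}

If $U$ is smooth, one takes $N=|\nabla U|$. Suppose instead that, on a ball centered at a corner, $U$ is the minimum of two affine functions with gradients $p_1,p_2$ of different lengths. A continuous index cannot jump from $|p_1|$ to $|p_2|$. So the gradient of an optical distance close to $U$ must take values far from both $p_1$ and $p_2$.

The room we need comes from the fact that each control makes $H$ negative on a whole half-space of covectors. Let $U$ be $1$-Lipschitz, and let $\Gamma$ be a very dense tree of trajectories leading to $\C$, along which $U+\bar p_0\int l\,dt$ decreases at a definite rate. Consider
$$
u(x)\doteq\min_{y\in\Gamma}\{U(y)+3|x-y|\}.
$$
This function is close to $U$, and $|\nabla u|=3$ off $\Gamma$. If the minimum is attained at a regular point $y$ of $\Gamma$, then $\nabla u(x)$ and $\nabla U(y)$ have the same component along $\Gamma$. This is the only component seen by the control used at $y$. Since $x$ is close to $y$, inequality (\ref{MRF}) survives.

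The graph of $u$ has a sharp valley along each branch of $\Gamma$, and this can be rounded without changing the longitudinal slope. The difficulty lies at the junctions, where valleys associated with different controls meet. We raise each tributary slightly, so that it starts on a smooth flank of just one other valley. There the two sheets have a control in common, and can be joined by an explicit formula which keeps $|\nabla u|$ Lipschitz. Finally, the index is nonsmooth only where the rays end. Therefore the errors made in smoothing it do not propagate.

\subsection{Some examples}

The following examples show that one cannot require $N$ to be regular up to the target.

\begin{Example}{\rm
Consider the nonholonomic integrator
$$
\dot z=(\alpha_1,\ \alpha_2,\ z_1\alpha_2-z_2\alpha_1),\qquad|\alpha|\le1,\qquad\C=\{0\},\qquad l\equiv1 .
$$
Its minimum time function $T$ is locally semiconcave off the origin \cite{CR} and solves $H(x,1,\nabla T)=0$. So it is a (MRF) for every $\bar p_0\in[0,1[$. By Theorem \ref{main}, for each $\eta\in]0,1[$ there is a smooth index on $\R^3\setminus\{0\}$ such that
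$$
|\dd_N-T|<\eta T,\qquad\min_a\langle p,f(x,a)\rangle<-(1-\eta)\quad\forall p\in D^*\dd_N(x).
$$
On the other hand, (\ref{Petrov}) fails for the distance of every Riemannian metric which is smooth and nondegenerate at the origin. Indeed, a small geodesic sphere would be nowhere tangent to the planes spanned by the velocities, so it would carry a continuous line field. This is impossible on a two-dimensional sphere.}
\end{Example}

\begin{Example}{\rm
The uncontrolled system $\dot z=(z_2-z_1^3,\,-z_1^3-z_2^3)$, with $\C=\{0\}$, has the (MRF) $x_1^4/4+x_2^2/2$, with $\bar p_0=0$. Suppose that (\ref{Petrov}) holds for an index verifying $0<c_1\le N\le c_2$ near the origin. Since $\dd_N$ decreases along the trajectories, we get $|z(t)|\le(c_2/c_1)|z(0)|$ for all $t\ge0$ and all small $z(0)$. Then the linearized flow at the origin is bounded, which is false.}
\end{Example}

\section{Proof of the main result}\label{S3}

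\subsection{Preliminary results}

We need two propositions, whose proofs are given in Section \ref{S4}. The first one produces a Lipschitz index, and the second one makes it smooth.

\begin{Proposition}\label{P1}
Let $V:\R^n\to\R$ be $1$-Lipschitz, and locally semiconcave on $\Omega$. Let $g:\Omega\times A\to]0,+\infty[$ be continuous, set
$$
\HH(x,p)\doteq\min_{a\in A}\{g(x,a)+\langle p,f(x,a)\rangle\},
$$
and assume that $\HH(x,p)<0$ for all $x\in\Omega$, $p\in D^*V(x)$. Then, for every continuous $\eps:\Omega\to]0,+\infty[$, there is an eikonal pair $(u,N)$, with $u$ locally semiconcave, such that:
\begin{itemize}
\item[\bf(a)] $|u-V|<\eps$ and $N<4$;
\item[\bf(b)] $\HH(x,p)<0$ for all $x\in\Omega$, $p\in D^*u(x)$;
\item[\bf(c)] $u$ is smooth near every non-final point of a ray.
\end{itemize}
\end{Proposition}

\begin{Proposition}\label{P2}
Let $(u,N)$ be an eikonal pair, with $u$ locally semiconcave and smooth near every non-final point of a ray. Let $\OO\subset\Omega\times\R\times\R^n$ be an open set such that
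\begin{equation}\label{jet}
(x,u(x),p)\in\OO\qquad\forall x\in\Omega,\quad\forall p\in D^*u(x).
\end{equation}
Then there is an eikonal pair with smooth index which still verifies (\ref{jet}).
\end{Proposition}

\subsection{Proof of Theorem \ref{main}}

We may assume $\eps\le U/2$. The maximum of $H(x,\bar p_0,\cdot)$ on $D^*U(x)$ is negative and upper semicontinuous in $x$. So it is less than $-\mu(x)$ for some continuous $\mu>0$.

Since $U$ is proper, there is a continuous $\Psi:[0,+\infty[\to[0,+\infty[$, smooth and with positive derivative on $]0,+\infty[$, such that
$$
\Psi(0)=0,\qquad\Psi'(U(x))\,|p|\le1\quad\forall x\in\Omega,\ \forall p\in D^*U(x).
$$
The function $V\doteq\Psi\circ U$, extended by zero on $\C$, verifies the hypotheses of Proposition \ref{P1} with
$$
g(x,a)\doteq\Psi'(U(x))\,\big(\bar p_0\,l(x,a)+\mu(x)\big).
$$
Let $(u_0,N_0)$ be given by that proposition. We take the tolerance so small that $u_1\doteq\Psi^{-1}\circ u_0$ is well defined and
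$$
|u_1-U|<\eps,\qquad\Psi'(u_1(x))\,\bar p_0\,l(x,a)\le g(x,a)\quad\forall(x,a)\in\Omega\times A.
$$
This is possible because $\mu>0$. Set $N_1\doteq N_0/\Psi'(u_1)$. Then $u_1$ is locally semiconcave, and $(u_1,N_1)$ is an eikonal pair with the same rays as $(u_0,N_0)$. For $p\in D^*u_1(x)$,
$$
\Psi'(u_1(x))\,H(x,\bar p_0,p)\le\HH\big(x,\Psi'(u_1(x))\,p\big)<0 .
$$
Hence Proposition \ref{P2} applies to $(u_1,N_1)$ with
$$
\OO\doteq\{(x,t,p):\ |t-U(x)|<\eps(x),\ H(x,\bar p_0,p)<0\}.
$$
If $U$ is $L$-Lipschitz, we take $\Psi(t)=t/L$ and add the condition $|p|<4L$ to $\OO$.

Let $(u,N)$ be the resulting pair. By (E1), $u$ is locally semiconcave. Since $U/2\le u\le3U/2$, it extends by zero to $\partial\C$ and is a (MRF).

It remains to check that $u=\dd_N$. Along every curve in (\ref{dN}) $u$ tends to zero, so $u\le\dd_N$. Conversely, by (E2) a ray ending at $x$ can be continued backward until it leaves each compact set $\{1/k\le u\le u(x)\}$. Reversing it, we obtain a curve as in (\ref{dN}) with optical length $u(x)$. \qed

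\subsection{Proof of Corollary \ref{cor}}

If the system is (GAC), then by \cite{R1} there is a continuous, proper, positive definite $U$, locally semiconcave off the origin, such that $\min_a\langle p,f(x,a)\rangle\le-\mu(x)$ for all proximal subgradients $p$ of $U$ at $x\ne0$. Here $\mu$ is continuous and positive off the origin. Since $U$ is twice differentiable a.e., the inequality extends to $D^*U(x)$. So Theorem \ref{main} applies with $\bar p_0=0$.

Conversely, let $N$ be as in the statement. By dynamic programming $(\dd_N,N)$ is an eikonal pair, so $\dd_N$ is locally semiconcave. Hence it is a (MRF) with $\bar p_0=0$, and the system is (GAC) by \cite[Theorem 1.1]{MR}. \qed

\section{Proofs of some technical results}\label{S4}

\subsection{A forest of approximate trajectories}

In this subsection and in the next one we assume the hypotheses of Proposition \ref{P1}. Given $x\in\Omega$, a unit vector $\tau$ and $c\in\R$, we say that $(x,\tau,c)$ is {\it admissible} if
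$$
|p|\le4,\quad\langle p,\tau\rangle\ge c\qquad\Longrightarrow\qquad\HH(x,p)<0 .
$$
By compactness of the ball $|p|\le4$, admissibility is an open condition. It implies $c>0$, because $\HH(x,0)>0$.

If $p\in D^*V(x)$, then $(x,\tau,\langle p,\tau\rangle)$ is admissible for some $\tau$. Indeed, it suffices to take $\tau=-f(x,a)/|f(x,a)|$, where $g(x,a)+\langle p,f(x,a)\rangle<0$.

An {\it edge} $e$ is an oriented segment
$$
S_e=\{y_e(s):\ 0\le s\le\ell_e\}\subset\Omega,\qquad y_e(s)\doteq v_e+s\tau_e,\qquad|\tau_e|=1,
$$
with {\it bottom} $v_e$ and {\it top} $y_e(\ell_e)$.

\begin{Lemma}\label{forest}
There are a $\frac1{100}$-Lipschitz function $r:\R^n\to[0,1]$, with $r=0$ on $\C$ and $0<r<\eps/8$ on $\Omega$, a locally finite family of edges with union $\Gamma$, and a function $W:\Gamma\to\R$, such that:
\begin{itemize}
\item[\bf(a)] distinct edges have distinct tops and meet at most at a common end point, and every bottom is the top of some edge;
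\item[\bf(b)] $\dist(x,\Gamma)\le r(x)$ for all $x\in\Omega$;
\item[\bf(c)] $W$ is $2$-Lipschitz for the Euclidean distance, $|W-V|<r/2$, and $W\circ y_e$ is affine with slope $c_e^0\in]0,1]$;
\item[\bf(d)] $(x,\tau_e,c^0_e)$ is admissible for all $x\in K_e\doteq\{x:\ \dist(x,S_e)\le4r(x)\}$.
\end{itemize}
\end{Lemma}

Notice that the sets $K_e$ form a locally finite family of compact subsets of $\Omega$.

\medskip\noindent{\sc Proof.}
By openness of admissibility and compactness of the graph of $D^*V$ over compact sets, there is a continuous $\delta$ on $\Omega$, $0<\delta\le\min\{1,\dd/2\}$, with the following property. For every $x\in\Omega$ and $p\in D^*V(x)$ there is a unit vector $\tau$ such that
\begin{equation}\label{margin}
\begin{array}{c}
(x',\tau',c)\hbox{ is admissible whenever}\\[1mm]
|x'-x|\le\delta(x),\qquad|\tau'-\tau|\le\delta(x),\qquad c\ge\langle p,\tau\rangle-\delta(x).
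\end{array}
\end{equation}
Let $K(x)\ge0$ be a semiconcavity constant of $V$ on the ball $\overline B(x,\delta(x))$, locally bounded in $x$. Choose a continuous $\rho$ with $0<\rho\le\delta/10$ and $4K\rho\le\delta$. Then choose $r$ as in the statement, so small that
$$
r(y)\le\delta(x)\rho(x)/10\qquad\hbox{whenever }|y-x|\le\delta(x).
$$
Let $P\subset\Omega$ be a locally finite set such that $\dist(\cdot,P)\le r$ on $\Omega$.

For $x\in P$, fix $p\in D^*V(x)$ and $\tau$ as in (\ref{margin}), and write $\delta,\rho,K$ for the values at $x$. Choose $\hat x\in P$ with $|\hat x-(x-\rho\tau)|\le\delta\rho/10$. The segment from $\hat x$ to $x$ has length at most $2\rho$, and its direction $\tau'$ verifies $|\tau'-\tau|\le\delta/5$. Since $p\in D^+V(x)$, semiconcavity gives
$$
\frac d{ds}V(x-s\tau')\le-\langle p,\tau'\rangle+Ks\le-\langle p,\tau\rangle+\delta\qquad\hbox{for a.e. }s\in[0,2\rho].
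$$
If $y$ lies on the segment and $|x'-y|\le4r(x')$, then $|x'-y|\le5r(y)$, so that $|x'-x|\le\delta$. By (\ref{margin}), $(x',\tau',c)$ is admissible for all such $x'$ and all difference quotients $c$ of $V$ along the segment. In particular, $V$ increases strictly from $\hat x$ to $x$.

These segments form a locally finite family. Cutting them at all end points and isolated intersection points, we obtain a rectilinear graph. Its edges are oriented by the growth of $V$, and each vertex is the top of at least one edge. For each vertex we keep exactly one edge with that top, and discard the others. The union $\Gamma$ of the remaining edges contains $P$, and {\bf(a)}, {\bf(b)} hold.

For each edge $e$, only finitely many edges come near $S_e$, and the adjacent ones make a positive angle with it. So there is $\gamma_e>0$ such that
\begin{equation}\label{angle}
\dist(y_e(s),S_{e'})\ge\gamma_e\min\{s,\ell_e-s\}\qquad\forall s\in[0,\ell_e],\quad\forall e'\ne e .
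\end{equation}
The function $V\circ y_e$ is $1$-Lipschitz and, being semiconcave, has one-sided derivatives at $0$ and $\ell_e$. Hence its piecewise affine interpolation $W\circ y_e$ on a sufficiently fine partition verifies
$$
|W-V|<r/2,\qquad|W-V|(y_e(s))\le\tfrac12\gamma_e\min\{s,\ell_e-s\}.
$$
The function $W$ is $1$-Lipschitz on each edge. If $y,y'$ lie on distinct edges, then by (\ref{angle}) $|W-V|\le|y-y'|/2$ at both points. So $W$ is $2$-Lipschitz on $\Gamma$. Taking the intervals of the partitions as the new edges, we obtain {\bf(a)}--{\bf(d)}. \qed

\medskip
We now raise the bottom of each edge. Given numbers $\eta_e>0$, set
$$
W_e(s)\doteq W(y_e(s))+\eta_e\Big(1-\frac s{\ell_e}\Big),\qquad
\varphi_e(x)\doteq\min_{0\le s\le\ell_e}\{W_e(s)+3|x-y_e(s)|\}.
$$
Let $c_e$ be the slope of $W_e$. We always take $\eta_e$ so small that $|W_e-V\circ y_e|<(r\circ y_e)/2$ and
\begin{equation}\label{adm}
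(x,\tau_e,c_e)\hbox{ is admissible for all }x\in K_e .
\end{equation}
Since $0<c_e\le1$, the minimizer in the definition of $\varphi_e$ is unique, and $\varphi_e\circ y_e=W_e$. The function $\varphi_e$ is convex and $3$-Lipschitz. Off $S_e$ it is of class $C^1$, with $|\nabla\varphi_e|=3$.

\begin{Lemma}\label{roots}
The numbers $\eta_e$ can be chosen so that, for every edge $e$, there are $s_e\in]0,\ell_e[$ and an edge $e^*\ne e$ with the following properties, where $b_e\doteq y_e(s_e)$:
\begin{itemize}
\item[\bf(a)] $\varphi_{e'}(y_e(s))>W_e(s)$ for all $e'\ne e$ and $s\in[s_e,\ell_e]$, except that $\varphi_{e^*}(b_e)=W_e(s_e)$;
\item[\bf(b)] $\varphi_{e^*}(y_e(s))<W_e(s)$ for all $s\in[0,s_e[$;
\item[\bf(c)] $\langle\nabla\varphi_{e^*}(b_e),\tau_e\rangle>c_e$.
\end{itemize}
\end{Lemma}

\noindent{\sc Proof.}
As $W$ is $2$-Lipschitz, for $e'\ne e$ we have
\begin{equation}\label{sep}
\varphi_{e'}(y_e(s))-W_e(s)\ge\dist(y_e(s),S_{e'})-\eta_e(1-s/\ell_e).
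\end{equation}
Fix a bottom $v$. Label by $0$ the edge with top $v$, and by $1,\dots,k$ the edges with bottom $v$. Let $\bar s$ be one third of the least length of these $k+1$ edges, and let $j\in\{1,\dots,k\}$.

An estimate of the form (\ref{angle}) holds for the new edges as well. Together with (\ref{sep}), it shows that for small $\eta_j$ the inequality $\varphi_{e'}(y_j(s))>W_j(s)$, $e'\ne j$, holds when $\bar s\le s<\ell_j$. For small $\eta_j$, (\ref{sep}) also gives it when $s\le\bar s$ and $v\notin S_{e'}$. It holds at $s=\ell_j$ too. Indeed, $W$ is $2$-Lipschitz, and the top of $j$ can belong to $S_{e'}$ only as the bottom of $e'$, which has been raised.

We are left with $s\le\bar s$ and the edges $i\in\{0,\dots,k\}$, $i\ne j$. If $S_i$ is replaced by the half-line from $v$ which contains it, the minimum defining $\varphi_i(y_j(s))$ is attained within distance $3s$ of $v$. So the replacement has no effect and, by homogeneity,
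\begin{equation}\label{lin}
\varphi_i(y_j(s))-W_j(s)=h_i-h_j+\gamma_{ij}\,s\qquad\forall s\in[0,\bar s],
\end{equation}
where $h_0\doteq0$ and $h_i\doteq\eta_i$ for $i\ge1$. The number $\gamma_{ij}$ depends continuously on $c_i$ and $c_j$. As $\eta_i,\eta_j\to0$ it tends to a limit $\gamma^0_{ij}$, which is positive by (\ref{sep}).

Set $\bar h_0\doteq0$, and choose $\bar h_1,\dots,\bar h_k>0$ such that, for each $j\ge1$, the ratios $(\bar h_j-\bar h_i)/\gamma^0_{ij}$, $i\ne j$, are distinct. This excludes only finitely many hyperplanes. Set $\eta_i\doteq t_v\bar h_i$ for $i\ge1$. If $t_v>0$ and $\eta_0$ are small, the maximum
$$
s_j\doteq\max_{i\ne j}\frac{h_j-h_i}{\gamma_{ij}}
$$
belongs to $]0,\bar s[$ and is attained at a single index $j^*$. Then {\bf(a)}--{\bf(c)} follow from (\ref{lin}).

Each $t_v$ is subject to finitely many smallness conditions, coming from $v$ and from the tops of the edges $1,\dots,k$. These conditions do not depend on the other parameters $t_{v'}$, so they can all be met at once. \qed

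\subsection{Proof of Proposition \ref{P1}}

{\it Step 1: rounding the valleys.}
Fix a smooth, convex, radial function $\vartheta$ on $\R^n$, with positive definite Hessian for $|z|<1$ and with $\vartheta(z)=3|z|$ for $|z|\ge1$. Fix a smooth function $\kappa$ on $\R$, with $\kappa=0$ on $]-\infty,0]$, $\kappa''>0$ on $]0,+\infty[$, and $\kappa'(1)>3$. Extend $W_e$ and $y_e$ affinely and, given $w_e>0$, set
\begin{equation}\label{psi}
\psi_e(x)\doteq\min_{s\ge0}\Big\{W_e(s)+w_e\,\kappa\Big(\frac{s-\ell_e}{w_e}\Big)+w_e\,\vartheta\Big(\frac{x-y_e(s)}{w_e}\Big)\Big\}.
\end{equation}
The function in braces is convex in $s$, and its minimizers are less than $\ell_e+w_e$. Moreover $\psi_e$ is $3$-Lipschitz and $|\psi_e-\varphi_e|\le3w_e$.

Suppose that a minimizer $s$ at $x$ is positive, and let $z\doteq(x-y_e(s))/w_e$. Then
$$
\langle\nabla\vartheta(z),\tau_e\rangle=c_e+\kappa'((s-\ell_e)/w_e).
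$$
The second derivative in $s$ of the function in braces is positive there. This is clear if $s>\ell_e$. If $s\le\ell_e$, then $\langle\nabla\vartheta(z),\tau_e\rangle=c_e\ne\pm3$. So either $|z|<1$ or $z$ is not parallel to $\tau_e$, and in both cases $\langle D^2\vartheta(z)\tau_e,\tau_e\rangle>0$. By the implicit function theorem, $\psi_e$ is smooth near $x$, with $\nabla\psi_e(x)=\nabla\vartheta(z)$. Hence
\begin{equation}\label{grad}
\langle\nabla\psi_e(x),\tau_e\rangle\ge c_e,\qquad\hbox{and}\qquad|\nabla\psi_e(x)|=3\ \hbox{ if }x\notin T_e,
\end{equation}
where $T_e\doteq\{x:\ \dist(x,S_e)\le2w_e\}$.

We require $3w_e\le r/2$ on $S_e$, so that $T_e\subset K_e$. Then $\psi_e(x)$ lies between the two numbers $\min_{y\in S_e}\{V(y)\pm r(y)+3|x-y|\}$. By Lemma \ref{forest} {\bf(b)},
\begin{equation}\label{close}
\psi_e(x)\ge V(x)-r(x)+1.99\,\dist(x,S_e),\qquad\psi(x)\doteq\inf_e\psi_e(x)\le V(x)+6r(x).
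\end{equation}
Thus only the finitely many edges with $x\in K_e$ compete in the infimum at $x\in\Omega$. The same is true of $\inf_e\varphi_e$. We call $e$ {\it active} at $x$ if $\psi_e(x)=\psi(x)$.

\medskip
{\it Step 2: choice of the parameters.}
Fix an edge $e$ and set $t_e\doteq\varphi_e(b_e)$. Write $x=b_e+\xi\tau_e+\zeta$, with $\zeta\perp\tau_e$. Near $b_e$, the minimizer defining $\varphi_e$ lies in $]0,\ell_e[$, and
$$
\varphi_e(x)=t_e+c_e\xi+\sqrt{9-c_e^2}\;|\zeta| .
$$
Write $\nabla\varphi_{e^*}(b_e)=\pi_1\tau_e+\pi'$, with $\pi'\perp\tau_e$. By Lemma \ref{roots} {\bf(c)} we have $\pi_1>c_e>0$, whence $|\pi'|<\sqrt{9-c_e^2}$.

We claim that
\begin{equation}\label{above}
\varphi_e(x)=\varphi_{e^*}(x)\ \Longrightarrow\ \varphi_e(x)>t_e,\qquad\hbox{for all }x\ne b_e\hbox{ close to }b_e .
\end{equation}
Otherwise, passing to a limiting direction, we would find $(\xi,\zeta)\ne0$ with
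$$
c_e\xi+\sqrt{9-c_e^2}\;|\zeta|=\pi_1\xi+\langle\pi',\zeta\rangle\le0 .
$$
The inequality gives $\xi\le0$, and the equality gives $(\pi_1-c_e)\xi\ge(\sqrt{9-c_e^2}-|\pi'|)|\zeta|$. So $(\xi,\zeta)=0$, a contradiction.

Next, the minimizer defining $\varphi_{e^*}(b_e)$ is positive. If it were zero, Lemma \ref{roots} {\bf(b)}, applied to $e^*$, would give
$$
\varphi_{(e^*)^*}(b_e)\le\varphi_{(e^*)^*}(v_{e^*})+3|b_e-v_{e^*}|<\varphi_{e^*}(b_e).
$$
But $\varphi_{e^*}(b_e)=\min_{e'}\varphi_{e'}(b_e)$ by Lemma \ref{roots} {\bf(a)}.

We can therefore choose pairwise disjoint closed balls $B_e\subset K_e$, centered at the points $b_e$, with the following properties. The ball $B_e$ meets neither the other edges nor the end points of $e$. On $B_e$, (\ref{above}) holds, the minimizer for $\varphi_e$ lies in $]0,\ell_e[$, the one for $\varphi_{e^*}$ is positive, and
$$
\langle\nabla\varphi_{e^*},\tau_e\rangle>c_e,\qquad\varphi_{e'}>\min\{\varphi_e,\varphi_{e^*}\}\quad\forall e'\ne e,e^* .
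$$
Choose $\beta_e>0$ such that $\varphi_e>t_e+3\beta_e$ on $\partial B_e\cap\{\varphi_e=\varphi_{e^*}\}$. By Lemma \ref{roots}, the compact set $B_e\cap\{\varphi_e=\varphi_{e^*}\ge t_e+\beta_e\}$ does not meet $S_e$.

Now set
$$
m_e\doteq\tfrac12(\psi_e+\psi_{e^*}),\qquad q_e\doteq\tfrac12(\psi_e-\psi_{e^*}),
$$
and take the widths so small that, for every $e$:
\begin{itemize}
\item[(W1)] $\psi_{e^*}(v_e)<W_e(0)$;
\item[(W2)] $T_e$ meets no ball $B_{e'}$ with $e'\ne e$, and at each point of $T_e\setminus{\rm int}\,B_e$ either $e$ is the only active edge or $e$ is not active;
\item[(W3)] on $B_e$ only $e$ and $e^*$ can be active, the minimizers in (\ref{psi}) for both edges are positive, and $\langle\nabla\psi_{e^*},\tau_e\rangle>\langle\nabla\psi_e,\tau_e\rangle=c_e$;
\item[(W4)] $m_e>t_e+3\beta_e$ on $\partial B_e\cap\{q_e=0\}$, and $B_e\cap\{q_e=0,\ m_e\ge t_e+\beta_e\}$ does not meet $T_e$.
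\end{itemize}
Here (W1) and (W2) come from the strict inequalities of Lemma \ref{roots} on the two compact pieces of $S_e\setminus{\rm int}\,B_e$. Conditions (W3) and (W4) come from the choice of $B_e$ and $\beta_e$. Indeed, as $w_e\to0$, $\psi_e$ and its minimizers converge locally uniformly to $\varphi_e$ and its unique minimizer. The conditions for $e$ involve only the edges $e'$ with $K_{e'}\cap K_e\ne\emptyset$, and hold as soon as all their widths are small. So each width is subject to finitely many upper bounds.

If $s=0$ is a minimizer in (\ref{psi}), then (W1) gives
$$
\psi_e(x)\ge W_e(0)+3|x-v_e|>\psi_{e^*}(x).
$$
Therefore, whenever $e$ is active at $x$, $\psi_e$ is smooth near $x$ and verifies (\ref{grad}). By (\ref{adm}),
\begin{equation}\label{good}
\HH(x,\nabla\psi_e(x))<0\qquad\hbox{if $e$ is active at $x$.}
\end{equation}

\medskip
{\it Step 3: definition of $u$.}
Outside the balls $B_e$ we set $u\doteq\psi$. Fix an edge $e$ and drop the subscript from $m,q,t,\beta$. By (W3), on $B_e$ the functions $m,q$ are smooth, $\nabla q\ne0$, and $\psi=m-|q|$.

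Let $\lambda:\R\to[0,1]$ be smooth and nondecreasing, vanishing exactly on $]-\infty,t+2\beta]$ and equal to $1$ on $[t+3\beta,+\infty[$. For $\sigma>0$, let $\theta$ be a smooth, even, convex function on $\R$ with $\theta(q)=|q|$ for $|q|\ge\sigma$. Notice that $0\le\theta(q)-|q|\le\sigma$. On $B_e$ we set
\begin{equation}\label{join}
u\doteq m-\lambda(m)\,|q|-(1-\lambda(m))\,\theta(q).
\end{equation}
For small $\sigma$ we have $|u-\psi|\le r$ and, by (W4), $u=\psi$ near $\partial B_e$. Hence $u$ is, locally in $\Omega$, a minimum of finitely many smooth functions. So it is locally semiconcave. By (\ref{close}), $|u-V|<\eps$.

At the points of $B_e$ where $q\ne0$,
\begin{equation}\label{du}
\begin{array}{c}
\nabla u=\omega_1\nabla m-{\rm sign}(q)\,\omega_2\nabla q,\\[2mm]
\omega_1\doteq1+\lambda'(m)(\theta(q)-|q|),\qquad\omega_2\doteq\lambda(m)+(1-\lambda(m))\,|\theta'(q)| .
\end{array}
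\end{equation}
Since $\omega_2\in[0,1]$ and $\omega_1=1+O(\sigma)$, this vector differs by $O(\sigma)$ from a convex combination of $\nabla\psi_e$ and $\nabla\psi_{e^*}$. By (W3), all the limiting gradients $p$ of $u$ on $B_e$ verify
$$
|p|\le3+O(\sigma),\qquad\langle p,\tau_e\rangle\ge c_e-O(\sigma).
$$
By (\ref{adm}) and the openness of admissibility, we can fix $\sigma=\sigma_e$ so that $|p|<4$ and $\HH(x,p)<0$ for all of them. Outside the balls, the limiting gradients of $u$ are gradients of active functions $\psi_e$, and (\ref{good}) applies. This proves {\bf(b)}. In particular, no limiting gradient vanishes.

\medskip
{\it Step 4: the index.}
Let us show that $|\nabla u|$ coincides a.e. with a locally Lipschitz function $N$.

Let $x$ lie outside the interiors of the balls. If only one edge is active at $x$, then $u$ is smooth near $x$. Otherwise, by (W2), $x\notin T_e$ for every active $e$. Then $|\nabla u|=3$ a.e. near $x$.

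Let now $x\in{\rm int}\,B_e$. If $q(x)\ne0$ or $m(x)<t+2\beta$, then $u$ is smooth near $x$. Otherwise, by (W2) and (W4), $x\notin T_e\cup T_{e^*}$. So $|\nabla\psi_e|=|\nabla\psi_{e^*}|=3$ near $x$, which gives
\begin{equation}\label{orth}
\langle\nabla m,\nabla q\rangle=0 .
\end{equation}
By (\ref{du}), $|\nabla u|^2=\omega_1^2|\nabla m|^2+\omega_2^2|\nabla q|^2$. The right-hand side is Lipschitz across $\{q=0\}$.

Thus $N$ is locally Lipschitz, $0<N<4$, and $(u,N)$ is an eikonal pair by (E1). This completes the proof of {\bf(a)}.

\medskip
{\it Step 5: the rays.}
Let $x$ be a non-final point of a ray. By (E4), $u$ is differentiable at $x$. We must show that it is smooth near $x$.

Suppose first that $x$ lies outside the interiors of the balls and that two edges $e\ne e'$ are active at $x$. Then $\nabla\psi_e(x)=\nabla\psi_{e'}(x)=p$, with $|p|=3$. The minimizing points $y_e(s)\in T_e$ and $y_{e'}(s')\in T_{e'}$ both lie on the half-line from $x$ with direction $-p$. Follow this half-line up to its first point $x'$ in $T_e\cup T_{e'}$, say $x'\in T_e$. Along the way, $\psi_e$ and $\psi_{e'}$ keep their minimizers and their gradient $p$, and decrease at rate $3$. Since $\psi$ is $3$-Lipschitz, both edges remain active. By (W2), $x'\in B_e$. By (W3), $e'=e^*$ and the two gradients at $x'$ differ, a contradiction. So only one edge is active at $x$, and $u$ is smooth near $x$.

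Suppose now that $x\in{\rm int}\,B_e$. By (\ref{join}), $u$ is not differentiable where $q=0$ and $m>t+2\beta$. So we only have to exclude that $q(x)=0$ and $m(x)=t+2\beta$. In that case, by (E4), (\ref{du}) and (\ref{orth}), along the ray and near $x$ we have
$$
\frac{d}{ds}|q|=-\frac{\omega_2|\nabla q|^2}{N}\le0\qquad\hbox{wherever }q\ne0 .
$$
Hence the ray stays in $\{q=0\}$ for a while after $x$. On this set $u=m-(1-\lambda(m))\theta(0)$ is an increasing function of $m$. Since $u$ increases strictly along the ray, $m>t+2\beta$ immediately after $x$. So $u$ is not differentiable at these points of the ray, against (E4). This proves {\bf(c)}. \qed

\subsection{Proof of Proposition \ref{P2}}

Let $Z$ be the relatively closed set of points of $\Omega$ near which the given function $u$ is not smooth. Then $N=|\nabla u|$ is smooth off $Z$, and no ray starts from $Z$. Set $\rho\doteq\min\{1,\dd\}/10$. In view of (E4), the given pair has the following properties:
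\begin{itemize}
\item[(A)] $(z,u(z),N(z)\dot z)\in\OO$ at every point of every ray $z$;
\item[(B)] no ray starting from a point $y\in Z$ reaches distance $\rho(y)$ from $y$.
\end{itemize}
The set $Z$ will be kept fixed while the pair is modified. Choose a locally finite set of points $y_j\in\Omega$ such that, with $\rho_j\doteq\rho(y_j)$, the compact sets $Z_j\doteq Z\cap\overline B(y_j,\rho_j)$ cover $Z$. The balls $\overline B(y_j,5\rho_j)\subset\Omega$ form a locally finite family.

\medskip
{\it Claim. Let $(u,N)$ be any eikonal pair verifying {\rm(A)} and {\rm(B)}, and fix $j$. The pair can be modified within $B\doteq\overline B(y_j,5\rho_j)$ so that it is still an eikonal pair verifying {\rm(A)} and {\rm(B)}, and the new index is smooth near $Z_j$ and wherever $N$ was smooth.}

\medskip
Let $\chi_k$ be a smooth cut-off function, equal to $1$ near $Z_j$ and supported within distance $1/k$ of $Z_j$. Set
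$$
N_k\doteq N+\chi_k\,(\tilde N_k-N),
$$
where $\tilde N_k$ is a mollification of $N$ so fine that $(1+\|\nabla\chi_k\|_\infty)|\tilde N_k-N|\le1/k$ on $B$. For large $k$ the functions $N_k$ are positive and locally equi-Lipschitz, and have the required smoothness. They converge uniformly to $N$.

Define $u_k$ on $B$ as the right-hand side of (\ref{rep}), with $N_k$ in place of $N$. Then $u_k\to u$ uniformly, and the optimal curves have bounded lengths. By dynamic programming, $(u_k,N_k)$ is an eikonal pair in the interior of $B$.

Let $B'$ be the open ball $B(y_j,3\rho_j)$. We show that $u_k=u$ on $B\setminus B'$ for large $k$. Suppose that $u_k(x_k)\ne u(x_k)$, with $x_k\in B\setminus B'$, for infinitely many $k$. Then an optimal curve for one of these two values meets the support of $\chi_k$. By lower semicontinuity of the length, a limit of such curves is optimal in (\ref{rep}), hence a ray of $(u,N)$. It passes through a point $y\in Z_j$ and ends outside $B'$, at distance at least $2\rho_j>\rho(y)$ from $y$. This contradicts (B).

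Extending $u_k$ by $u$, we thus obtain an eikonal pair $(u_k,N_k)$ on $\Omega$, equal to $(u,N)$ outside $B'$.

Suppose that (A) fails for infinitely many $k$. It can fail only at points of $\overline{B'}$, and by (E2) we may regard these as final points of rays of length $\rho_j$. Since $\OO$ is open, (E3) gives a ray of $(u,N)$ violating (A).

Suppose that (B) fails for infinitely many $k$. Stop each violating ray when it first reaches distance $\rho(y)$ from its initial point $y$. The stopped rays meet $B'$, since otherwise they would be rays of $(u,N)$. So they lie in a fixed compact subset of $\Omega$. As $Z$ is closed in $\Omega$, (E3) gives a ray of $(u,N)$ violating (B).

Hence $(u_k,N_k)$ verifies the Claim for large $k$.

\medskip
Apply the Claim successively for $j=1,2,\dots$. On each compact subset of $\Omega$ the pair changes only finitely many times. The limit is an eikonal pair with smooth index, and it verifies the local condition (A). By (E1) and (E4), it verifies (\ref{jet}). \qed

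\section{A remark on analytic indices}\label{S5}

If (\ref{MRF}) is required only at bounded distance from the target, the index can be taken real analytic.

\begin{Proposition}
Let $U$ be a (MRF) with constant $\bar p_0$, and let $\sigma>0$, $\eta\in]0,1[$. There is a positive, real analytic function $\hat N$ on $\Omega$ such that $|\dd_{\hat N}-U|\le\eta U$ on $\Omega$ and
\begin{equation}\label{an}
H(x,\bar p_0,p)<0\qquad\forall p\in D^*\dd_{\hat N}(x)
\end{equation}
whenever $0<\dd(x)\le\sigma$. In particular, if $\Omega$ is bounded, there is a (MRF) which is the optical distance of an analytic index.
\end{Proposition}

\noindent{\sc Proof.}
Let $u=\dd_N$ be given by Theorem \ref{main} with $\eps=\eta U/3$. Let $\omega:\,]0,+\infty[\to]0,\eta/3]$ be continuous and nondecreasing. By Whitney's approximation theorem \cite{W}, there is an analytic $\hat N$ on $\Omega$ with
$$
|\hat N-N|\le\omega(u)N,\qquad|\nabla\hat N-\nabla N|\le1 .
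$$
The optical distances of the indices $(1\pm\omega(u))N$ are $\int_0^u(1\pm\omega(t))\,dt$, as one sees by the argument at the end of the proof of Theorem \ref{main}. Hence $|\dd_{\hat N}-u|\le u\,\omega(u)$, which gives $|\dd_{\hat N}-U|\le\eta U$. Moreover $(\dd_{\hat N},\hat N)$ is an eikonal pair.

Let $M$ bound $u$ on $\{0<\dd\le\sigma\}$. By (E2)--(E4), for each $j\ge0$ there is $\delta_j>0$ such that (\ref{an}) holds on the compact set $\{2^{-j-1}M\le u\le2^{-j}M\}$ as soon as $\omega(2^{1-j}M)\le\delta_j$. Otherwise, a limit of rays would give a limiting gradient of $u$ violating (\ref{MRF}). It suffices to choose $\omega$ verifying all these inequalities. \qed

\medskip
We do not know whether, for unbounded $\Omega$, a single analytic index can always be found for which (\ref{an}) holds everywhere.

\end{document}
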